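# Algorithms for Resource Allocation under a Fixed Number $m$ of Convex Budgets, with Additive Error $\lfloor m/2\rfloor$

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the resource allocation problem with $m$ budgets:

$$\text{Maximize } \sum_{i=1}^n x_i \text{ subject to } \sum_{i=1}^n f_{ji}(x_i)\le R_j\ \ (j=1,\dots,m),\quad x_i\in\{0,1,\dots,u_i\}.$$

The $f_{ji}$ are integer-valued nondecreasing convex functions that can be evaluated in polynomial time, and all numbers are written in binary. One budget can be handled exactly, and with $m$ budgets rounding a continuous optimum loses at most $m-1$ units. For every fixed $m$ we give a deterministic polynomial-time algorithm that loses at most $\lfloor m/2\rfloor$ units. For $m\ge2$, no smaller loss can be guaranteed in polynomial time unless P = NP. The algorithm rests on a more general result. If a fixed number of integer-valued separable convex inequalities have a common integer solution in a box, then one can find in polynomial time two integer points of the box such that each inequality holds at one or both of them and nearly holds at both.

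## 1. Introduction

In the following integer program, $n$ activities draw on $m$ budgets.

$$\text{(1.1)}\quad \begin{aligned}Q_m:\ &\text{maximize } \sum_{i=1}^n x_i\\ &\text{subject to } F_j(x)=\sum_{i=1}^n f_{ji}(x_i)\le R_j\ \ (j=1,\dots,m),\quad x_i\in\{0,1,\dots,u_i\}.\end{aligned}$$

The $f_{ji}$ are nondecreasing convex functions with integer values, and $x=0$ is assumed feasible. Let $N^*$ be the optimal value.

The case $m=1$ is the problem of Katoh, Ibaraki and Mine [11]. They showed that $N^*$ is the integer part of the optimal value of the piecewise linear relaxation [11, Lemma 4.3], and they solved the problem in polynomial time. A second budget makes the problem NP-hard, even for linear $f_{ji}$ and $u_i=1$ (see Kellerer, Pferschy and Pisinger [12, Chapter 9]). This linear 0-1 case is the multidimensional knapsack problem with unit profits.

Part of the rounding property survives. The relaxation has an optimal solution with at most $m$ fractional coordinates, and rounding them down gives a feasible solution of value at least $N^*-(m-1)$. Arguments of this kind underlie the approximation scheme of Frieze and Clarke [7] and much later work (e.g., Grandoni, Ravi, Singh and Zenklusen [9]; see Maggiar and Candogan [14] for convex costs). We know of no better additive guarantee for any $m\ge3$, even in the linear 0-1 case. A comparison with the relaxation cannot give one. Indeed, for the budgets $Cx_j\le C-1$ $(j=1,\dots,m)$ on $m$ binary variables, the relaxation has value $m-m/C$, while $N^*=0$.

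This paper determines the best additive error for every fixed $m$.

> **For fixed $m$, a feasible solution of $Q_m$ with value at least $N^*-\lfloor m/2\rfloor$ can be found in polynomial time (Theorem 4.2). For $m\ge 2$, the bound $\lfloor m/2\rfloor$ cannot be reduced unless P = NP (Theorem 5.1).**

Thus a third budget costs no more than the second: in both cases the loss is at most one unit.

We give two algorithms. Algorithm 1 takes a solvable system of $m$ separable convex inequalities over the integer points of a box, with $m$ fixed. The functions need not be monotone. It returns two integer points such that every inequality holds at one or both of them. At the other point, the violation is at most $\varepsilon$ times the range of the marginal costs in that inequality, for any fixed $\varepsilon>0$ (Theorem 3.4). In particular, $\lceil m/2\rceil$ inequalities of a solvable bounded integer program with $m$ inequalities can be satisfied in polynomial time. For $m\ge2$ it is NP-hard to satisfy one more.

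Algorithm 2 applies Algorithm 1 to $Q_m$ and removes at most one unit for each violated budget. It also allows profits $0\le c_i\le c_{\max}$. Its error is then at most $(\lfloor m/2\rfloor+\varepsilon)c_{\max}$, compared with the bound $mc_{\max}$ for rounding. Both algorithms are of theoretical interest only, because the degree of the polynomial grows very rapidly with $m$.

The factor two comes from symmetry. Take an unknown solution $x^*$ and a known integer point $y$ that nearly satisfies the inequalities. Dividing the units in which they differ into two similar halves gives two points placed symmetrically about the midpoint of $y$ and $x^*$. A random division creates an imbalance in each $F_j$, which lowers $F_j$ at one of the two points. If the imbalance outweighs the violation of $y$, that point satisfies the $j$-th inequality. The difficulty is to find a single $y$ for which this works for all $j$. We keep a table with one point for each order of magnitude of the violation vector, and close it under a guessing operation. The closed table contains a suitable $y$ (Lemma 3.3).

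The closest earlier result known to us is that of Bazgan, Herzel, Ruzika, Thielen and Vanderpooten [3] on problems with $m$ objectives. Using dominating sets in majority tournaments (Alon et al. [1]), they show that some polynomial-size set of solutions matches every solution exactly in $\lceil m/2\rceil$ objectives and within a factor $1+\varepsilon$ in the others. That is an existence theorem. Ours is an algorithm for a prescribed right-hand side, and its proof is different. We borrow three standard devices:

- guessing residues of an unknown solution so that averages are integral, as in Dadush, Eisenbrand and Rothvoss [4];
- choosing signs at a vertex of a polytope, as in Bárány and Grinberg [2];
- the Littlewood–Offord inequality of Erdős [5].

## 2. Notations and Basic Concepts

Sections 2 and 3 concern the system

$$\text{(2.1)}\qquad F_j(x)\le R_j\ \ (j=1,\dots,m),\qquad x\in X_0\cap\mathbb Z^n,\qquad X_0=\prod_{i=1}^n[0,u_i].$$

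Here the $f_{ji}$ are integer-valued and convex on $\{0,\dots,u_i\}$, but not necessarily monotone. They are given by an evaluation oracle. The $u_i$ and $R_j$ are integers, and a given number $L$ bounds their binary lengths and those of all values $f_{ji}(k)$. The numbers $m$ and $\varepsilon\in(0,1]$ are fixed, and "polynomial" means polynomial in $n$ and $L$. Activities with $u_i=0$ are deleted.

A *unit* is a pair $(i,k)$ with $0\le k<u_i$. Its marginal cost in the $j$-th inequality is

$$d_j(i,k)=f_{ji}(k+1)-f_{ji}(k),$$

which is nondecreasing in $k$. For a set $U$ of units, $d_j(U)$ denotes the sum of the marginal costs. The *spread* $\mathrm{sp}_j(U)$ is the largest minus the smallest value of $d_j$ on $U$, with $\mathrm{sp}_j(\emptyset)=0$. Let $W_j$ be the spread of the set of all units.

Let $x$ be an integer point, and let $U$ be a set of units $(i,k)$ with $k\ge x_i$. Define $x\oplus U$ by adding to each $x_i$ the number of units of activity $i$ in $U$. The earliest units are the cheapest in every inequality, so

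$$\text{(2.2)}\qquad F_j(x\oplus U)\le F_j(x)+d_j(U)\quad\text{for all } j.$$

We use the parameters

$$\text{(2.3)}\qquad t=256m^4,\qquad \tau=4mt,\qquad \rho=\lceil mt/\varepsilon\rceil,\qquad w_j=\lfloor W_j/\rho\rfloor .$$

**Classes.** Let $\underline d_j$ be the smallest value of $d_j$. The *type* of a unit $e$ is the vector with components $\lfloor (d_j(e)-\underline d_j)/(w_j+1)\rfloor$, $j=1,\dots,m$. Each component lies in $\{0,\dots,\rho-1\}$ and is nondecreasing along an activity. The units of an activity therefore form at most $m\rho$ runs of constant type, which can be found by binary search.

Make each run a separate activity with the same marginal costs, and move the constant $F_j(0)$ to the right-hand side. A solution of the old system gives a solution of the new one by filling the runs in order. Conversely, by (2.2), merging the runs of an integer point increases no $F_j$. The numbers $W_j$ do not change.

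Hence we may assume that all units of an activity have the same type. A *class* $T$ is the set of all activities of one type. The number $q$ of nonempty classes is at most the constant $\rho^m$, and the units of one class have spread at most $w_j$. Write $x(T)=\sum_{i\in T}x_i$. The *parity* of an integer point $x$ is the vector $(x(T)\bmod 2)_T\in\{0,1\}^q$.

**Boxes.** A *box* is a set $X=\prod_i[l_i,h_i]\subseteq X_0$ with integer endpoints. A unit $(i,k)$ is *free* in $X$ if $l_i\le k<h_i$. Let

$$\text{(2.4)}\qquad \omega_j(X)=\max_T\ \mathrm{sp}_j\bigl(\{(i,k)\text{ free in }X\mid i\in T\}\bigr).$$

This number is easy to compute. It is at most $w_j$, and it does not increase when the box shrinks.

We need the following facts on rational polytopes whose vertices or defining inequalities have encoding length at most a given bound. Separation and linear optimization are polynomially equivalent [10, Theorem 6.4.9]. In fixed dimension, a separation routine suffices to find an integer point, or to decide that there is none, in polynomial time (Lenstra [13], in the form of [10, Section 6.7]).

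**Lemma 2.1.** There is a deterministic polynomial-time subroutine ROUND$(X,\pi,r)$, for a box $X$, a vector $\pi\in\{0,1\}^q$ and $r\in\mathbb Z^m$, with the following properties. It either fails or returns an integer point $y\in X$ of parity $\pi$ with

$$F_j(y)\le r_j+m\,\omega_j(X)\quad\text{for all }j.$$

It does not fail if $X$ contains an integer point $x$ of parity $\pi$ with $F_j(x)\le r_j$ for all $j$.

*Proof:* Let $\hat F_j$ be obtained by linear interpolation of each $f_{ji}$, and let $P=\{x\in X\mid \hat F_j(x)\le r_j\text{ for all }j\}$. By convexity, $P$ is described by the bounds of $X$ and the inequalities

$$\sum_i\bigl(f_{ji}(k_i)+d_j(i,k_i)(x_i-k_i)\bigr)\le r_j\qquad(0\le k_i<u_i).$$

The choice $k_i=\min\{\lfloor x_i\rfloor,u_i-1\}$ solves the separation problem. We can thus optimize over the image of $P$ under the map $x\mapsto((x(T)-\pi_T)/2)_T$. This image lies in a space of bounded dimension $q$, so we can search it for an integer point. If there is none, ROUND fails. Otherwise linear programming gives a point $x\in P$ with $x(T)\in\pi_T+2\mathbb Z$ for all $T$.

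The functions $\hat F_j$ are affine on the cell $\prod_i[\lfloor x_i\rfloor,\lceil x_i\rceil]\subseteq X$. Compute a vertex $x'$ of the set of points of this cell that have the same class totals and the same values $\hat F_j$ as $x$. Suppose that $x'$ has $\varphi$ fractional coordinates, lying in $\gamma$ classes. The corresponding columns of the equations are linearly independent, so $\varphi\le m+\gamma$. The class totals are integers, so $\varphi\ge2\gamma$. Hence $\varphi\le 2m$.

Round the fractional coordinates up or down so that every class total is preserved, and call the result $y$. The changes $y_i-x_i'$ sum to zero in each class, and their absolute values sum to at most $2m$. Within a class, the slopes of $\hat F_j$ in these coordinates lie within $\omega_j(X)/2$ of a common value. Therefore $|F_j(y)-\hat F_j(x')|\le m\,\omega_j(X)$. □

**Proposition 2.2** (Erdős [5]). Let $\delta_1,\dots,\delta_t$ be real numbers with $|\delta_p|\ge\mu>0$, and let $\sigma_1,\dots,\sigma_t$ be independent uniform signs. Then $\sum_p\sigma_p\delta_p$ lies in a given half-open interval of length $2\mu$ with probability at most $2^{-t}\binom{t}{\lfloor t/2\rfloor}<1/\sqrt t$.

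Indeed, we may assume that all $\delta_p$ are positive. The sign vectors in question then form an antichain, and Sperner's theorem applies.

## 3. Algorithm 1

For integer points $y,x\in X_0$ and a class $T$, let

$$\Delta_T(y,x)=\{(i,k)\mid i\in T,\ \min(y_i,x_i)\le k<\max(y_i,x_i)\}.$$

These are the units of $T$ in which the two points differ. Define

$$\text{(3.1)}\qquad \mathrm{dist}_j(y,x)=\max_T\ \min\bigl\{\mathrm{sp}_j(\Delta_T(y,x)\setminus D)\ \big|\ D\subseteq\Delta_T(y,x),\ |D|\le\tau\bigr\}.$$

This is an integer between $0$ and $w_j$. No triangle inequality is claimed or needed. We say that $z$ is *between* $y$ and $x$ if each $z_i$ lies between $y_i$ and $x_i$. In that case $\Delta_T(y,z)\subseteq\Delta_T(y,x)$, and hence

$$\text{(3.2)}\qquad \mathrm{dist}_j(y,z)\le \mathrm{dist}_j(y,x).$$

The quantity (3.1) has two uses. When it is small, $x$ can be located from $y$ by a polynomial number of guesses (Lemma 3.1). When it is large, a large imbalance can be created between $y$ and $x$ (Lemma 3.2).

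Let $\mathcal X_j(y)$ be the family of all boxes $X=\prod_i X_i$ that can be built as follows.

1. Choose $\beta=0$, or let $\beta\ge1$ be a power of two with $\beta\le2w_j$.
2. For each class $T$, choose a unit $(i,k)$ with $i\in T$ and $|k-y_i|\le\tau+1$, and let $\alpha_T=d_j(i,k)$. Then, for every $i\in T$, let $a_i$ be the number of units of $i$ with $d_j<\alpha_T-\beta$, and let $b_i$ be the number with $d_j\le\alpha_T+\beta$.
3. Put $X_i=[a_i,b_i]$ if $y_i\in[a_i,b_i]$, and $X_i=\{y_i\}$ otherwise.
4. For at most $\tau$ activities in each class, replace $X_i$ either by $[a_i,b_i]$ or by a single integer of $[0,u_i]$ within distance $\tau$ of one of $a_i,b_i,y_i$.

**Lemma 3.1.** The family $\mathcal X_j(y)$ can be listed in polynomial time. For every integer point $x\in X_0$, it contains a box $X$ with $x\in X$ and $\omega_j(X)\le4\,\mathrm{dist}_j(y,x)$.

*Proof:* There are $O(L)$ choices of $\beta$. For each of the $q$ classes there are at most $n(2\tau+3)$ choices in 2 and at most $(1+n(6\tau+4))^\tau$ choices in 4. The numbers $a_i,b_i$ are found by binary search. This proves the first assertion.

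Every free unit of class $T$ in such a box satisfies $|d_j-\alpha_T|\le\beta$. Hence $\omega_j(X)\le2\beta$. Let $\mu=\mathrm{dist}_j(y,x)$. Take $\beta=0$ if $\mu=0$, and otherwise let $\beta$ be the least power of two with $\beta\ge\mu$. Then $2\beta\le4\mu$. It remains to make the other choices so that $x\in X$.

Fix a class $T$, and write $\Delta_T=\Delta_T(y,x)$. Choose $D\subseteq\Delta_T$ with $|D|\le\tau$ and $\mathrm{sp}_j(\Delta_T\setminus D)\le\mu$. If $\Delta_T\setminus D$ is empty, choose any admissible unit in 2. Otherwise take an activity $i$ that has a unit in $\Delta_T\setminus D$, and choose its unit $(i,k)\in\Delta_T\setminus D$ nearest to $y_i$. The units lying between this one and $y_i$ belong to $D$, so $|k-y_i|\le\tau+1$.

In either case, every unit $(i,k)\in\Delta_T\setminus D$ satisfies $a_i\le k<b_i$. Call a unit of $\Delta_T$ *exceptional* if it violates this condition. There are at most $\tau$ exceptional units.

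If activity $i$ has no exceptional unit, then either $x_i=y_i$ or both numbers lie in $[a_i,b_i]$. The interval chosen in 3 then contains $x_i$. For each of the at most $\tau$ other activities of $T$, we use 4.

Case 1: $a_i\le x_i\le b_i$. Take $X_i=[a_i,b_i]$.

Case 2: $x_i>b_i$. If $y_i\le b_i$, the units with $b_i\le k<x_i$ are exceptional, so $x_i-b_i\le\tau$. If $y_i>b_i$, all units between $y_i$ and $x_i$ are exceptional, so $|x_i-y_i|\le\tau$. Thus $X_i=\{x_i\}$ is an admissible choice.

Case 3: $x_i<a_i$. This is symmetric to Case 2. □

The next lemma only asserts that certain points exist. The algorithm will find substitutes for them.

**Lemma 3.2.** Let $x^*$ be a solution of (2.1), let $y\in X_0$ be an integer point of the same parity, and let $\mu_j=\mathrm{dist}_j(y,x^*)$. Suppose that

$$\text{(3.3)}\qquad F_j(y)\le R_j+\min\{8m\mu_j,\ mw_j\}\quad\text{for all }j.$$

Then there are integer points $z,z'$ between $y$ and $x^*$ and a set $J\subseteq\{1,\dots,m\}$ such that

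$$\text{(3.4)}\qquad F_j(z)\le R_j-4m\mu_j\ \ (j\in J),\qquad F_j(z')\le R_j-4m\mu_j\ \ (j\notin J),$$

$$\text{(3.5)}\qquad \max\{F_j(z),F_j(z')\}\le R_j+(m+mt/2)\,w_j\quad\text{for all }j.$$

*Proof:* Write $\Delta_T=\Delta_T(y,x^*)$ and $\Delta=\bigcup_T\Delta_T$. Since the parities agree, each $|\Delta_T|$ is even. We divide each $\Delta_T$ into pairs.

First treat the indices $j$ with $\mu_j>0$, one after another. By (3.1), there is a class $T$ such that deleting any $\tau$ or fewer units from $\Delta_T$ leaves spread at least $\mu_j$. In particular $|\Delta_T|>\tau$. Sort $\Delta_T$ by $d_j$, and consider its first $2mt$ and last $2mt$ units. Deleting them leaves spread at least $\mu_j$. So each unit of the last group exceeds each unit of the first group by at least $\mu_j$. At most $2(m-1)t$ units have been used for earlier indices. We can therefore form $t$ new disjoint pairs, each with one unit from each group. Call them the *$j$-pairs*.

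When all such $j$ have been treated, pair the remaining units arbitrarily within their classes. Call these pairs *ordinary*.

For a pair $p=(e,e')$, let $\delta_j(p)=d_j(e)-d_j(e')$. Then $|\delta_j(p)|\le w_j$ for every pair, and $|\delta_j(p)|\ge\mu_j$ for every $j$-pair. We shall choose signs $\sigma_p=\pm1$ such that the sums $\Gamma_j=\sum_p\sigma_p\delta_j(p)$ satisfy

$$\text{(3.6)}\qquad 16m\mu_j\le|\Gamma_j|\le(m+mt)\,w_j\quad\text{for all }j.$$

For the ordinary pairs, consider the polytope given by $-1\le\sigma_p\le1$ and $\sum_{p\text{ ordinary}}\sigma_p\delta_j(p)=0$ for all $j$. It contains $0$. At a vertex, all but at most $m$ coordinates are $\pm1$. Round the others to a nearest sign. The ordinary pairs then contribute at most $mw_j$ to $|\Gamma_j|$. There are at most $mt$ other pairs, so the upper bound in (3.6) holds whatever their signs are.

Choose those signs independently and uniformly. Fix $j$ with $\mu_j>0$, and condition on all signs except those of the $j$-pairs. The interval $(-16m\mu_j,16m\mu_j)$ is covered by $16m$ half-open intervals of length $2\mu_j$. By Proposition 2.2,

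$$\Pr\bigl[\,|\Gamma_j|<16m\mu_j\bigr]<\frac{16m}{\sqrt t}=\frac1m .$$

The union bound gives a choice of signs satisfying (3.6). For $\mu_j=0$ the lower bound is trivial.

From each pair $p=(e,e')$, put $e$ into $U$ if $\sigma_p=1$, and put $e'$ into $U$ otherwise. Let $U'=\Delta\setminus U$, so that $d_j(U)-d_j(U')=\Gamma_j$. Let $v$ be the coordinatewise minimum of $y$ and $x^*$, and define

$$z=v\oplus U,\qquad z'=v\oplus U'.$$

Both points are between $y$ and $x^*$. By separability, $F_j(y)+F_j(x^*)=2F_j(v)+d_j(\Delta)$. With $A_j=(F_j(y)+F_j(x^*))/2$, inequality (2.2) gives

$$F_j(z)\le A_j+\Gamma_j/2,\qquad F_j(z')\le A_j-\Gamma_j/2 .$$

By (3.3), $A_j\le R_j+\min\{4m\mu_j,\ mw_j/2\}$. Take $J=\{j\mid\Gamma_j\le0\}$. The lower bound in (3.6) yields (3.4), and the upper bound yields (3.5). □

The *level* of an integer point $y$ is the following vector. Its $j$-th component is $0$ if $F_j(y)\le R_j$, and is otherwise the number of binary digits of $F_j(y)-R_j$. If $y$ and $y'$ have the same level, then

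$$\text{(3.7)}\qquad F_j(y)-R_j\le2\max\{0,\ F_j(y')-R_j\}\quad\text{for all }j.$$

Below, $R=(R_1,\dots,R_m)$, and empty intersections of boxes are skipped.

**Algorithm 1**

Step 1 [Initialization]: Split the activities as in Section 2, and set $Z\leftarrow\emptyset$. Carry out Steps 2–4 for each $\pi\in\{0,1\}^q$.

Step 2 [Start the table]: Call ROUND$(X_0,\pi,R)$. If it fails, pass to the next $\pi$. Otherwise let $Y$ consist of the point returned.

Step 3 [Close the table]: For all $y^1,\dots,y^m\in Y$, not necessarily distinct, and all boxes $X^j\in\mathcal X_j(y^j)$ $(j=1,\dots,m)$, call ROUND$(X^1\cap\dots\cap X^m,\pi,R)$. Whenever the point returned has a level not yet present in $Y$, add it to $Y$. Repeat this step until a complete pass adds nothing.

Step 4 [Collect candidates]: For all $y\in Y$, all boxes $X^j\in\mathcal X_j(y)$ $(j=1,\dots,m)$, all $J\subseteq\{1,\dots,m\}$ and all $\pi'\in\{0,1\}^q$, set $X\leftarrow X^1\cap\dots\cap X^m$ and

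$$r_j\leftarrow\begin{cases}R_j-m\,\omega_j(X)&(j\in J),\\ R_j+(m+mt/2)\,w_j&(j\notin J).\end{cases}$$

Call ROUND$(X,\pi',r)$, and add the point returned, if any, to $Z$.

Step 5 [Output]: If there are $z,z'\in Z$, possibly equal, with $\min\{F_j(z),F_j(z')\}\le R_j$ for all $j$, merge the split activities and return these two points. Otherwise report that (2.1) has no solution.

**Lemma 3.3.** Let $x^*$ be a solution of (2.1), and let $\pi$ be its parity. At the end of Step 3 for this $\pi$, the table $Y$ contains a point $y$ of parity $\pi$ that satisfies (3.3).

*Proof:* By Lemma 2.1, Step 2 does not fail. Moreover, every $y\in Y$ has parity $\pi$ and satisfies $F_j(y)\le R_j+mw_j$ for all $j$.

Consider the final table. For each $j$ let

$$\nu_j=\min_{y\in Y}\mathrm{dist}_j(y,x^*),$$

and let $y^j\in Y$ attain this minimum. By Lemma 3.1, there is a box $X^j\in\mathcal X_j(y^j)$ with $x^*\in X^j$ and $\omega_j(X^j)\le4\nu_j$. The intersection $X$ of these $m$ boxes contains $x^*$ and satisfies $\omega_j(X)\le4\nu_j$ for every $j$.

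The last pass of Step 3 therefore obtained from ROUND$(X,\pi,R)$ a point $y'$ with $F_j(y')\le R_j+4m\nu_j$ for all $j$. That pass added nothing, so some $y\in Y$ has the same level as $y'$. By (3.7) and the minimality of $\nu_j$,

$$F_j(y)-R_j\le8m\nu_j\le8m\,\mathrm{dist}_j(y,x^*)\quad\text{for all }j.\qquad\square$$

**Theorem 3.4.** Let $m$ and $\varepsilon\in(0,1]$ be fixed. Algorithm 1 runs in polynomial time. It either reports correctly that (2.1) has no solution, or returns integer points $z,z'\in X_0$ such that, for every $j$,

$$\text{(3.8)}\qquad \min\{F_j(z),F_j(z')\}\le R_j,\qquad \max\{F_j(z),F_j(z')\}\le R_j+\varepsilon W_j .$$

*Proof:* [Correctness] By Lemma 2.1, a point added to $Z$ in Step 4 satisfies $F_j\le R_j$ for $j\in J$. For $j\notin J$ it satisfies

$$F_j\le R_j+(2m+mt/2)\,w_j\le R_j+mt\,w_j\le R_j+\varepsilon W_j .$$

Merging increases no $F_j$. Hence any pair returned satisfies (3.8).

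Now suppose that (2.1) has a solution $x^*$. We must show that a pair is returned. Take $y$ from Lemma 3.3, let $\mu_j=\mathrm{dist}_j(y,x^*)$, and take $z,z',J$ from Lemma 3.2.

By (3.2) and Lemma 3.1, for each $j$ there is a box $X^j\in\mathcal X_j(y)$ with $z\in X^j$ and $\omega_j(X^j)\le4\mu_j$. Their intersection $X$ contains $z$ and has $\omega_j(X)\le4\mu_j$ for all $j$. Let $r$ be the vector formed in Step 4 from $X$ and $J$. By (3.4) and (3.5), $F_j(z)\le r_j$ for all $j$.

Thus ROUND does not fail when $\pi'$ is the parity of $z$. The point it adds to $Z$ satisfies all inequalities with $j\in J$. The same argument, applied to $z'$ and the complement of $J$, shows that $Z$ contains a point satisfying all inequalities with $j\notin J$. So Step 5 returns a pair.

[Computational Complexity] The number of parity vectors is bounded by a constant. Each point of $Y$ violates the $j$-th inequality by at most $mw_j$, so only $O(L^m)$ levels occur. This bounds both $|Y|$ and the number of passes of Step 3. By Lemma 3.1, each pass and each execution of Step 4 makes polynomially many calls to ROUND. Each call takes polynomial time by Lemma 2.1. Finally, Step 5 examines $|Z|^2$ pairs. □

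The sets of inequalities violated by $z$ and by $z'$ are disjoint. In particular, one of the two points violates at most $\lfloor m/2\rfloor$ inequalities.

## 4. Algorithm 2

We return to $Q_m$, in which the $f_{ji}$ are nondecreasing, and allow a general objective $cx=\sum_ic_ix_i$. The $c_i$ are nonnegative integers of length at most $L$. Let $c_{\max}$ and $c_{\min}$ be the largest and smallest of them, and let $C^*$ be the optimal value. Fix $\varepsilon\in(0,1/2]$ and put

$$E=\lfloor m/2\rfloor\,c_{\max}+\varepsilon\,(c_{\max}-c_{\min}).$$

The idea is to guess, for each budget, one expensive unit of an optimal solution. Giving up that unit repairs any violation of this budget left by Algorithm 1. We apply Algorithm 1 to boxes with nonzero lower bounds by translating the variables.

**Subroutine TEST$(K)$**: Enumerate all ways of choosing, for each $j$, either $M_j=0$, or a number $M_j\in\{1,2,4,\dots,2^{L+1}\}$ together with an activity $i_j$. For each choice do the following.

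(1) Let $X$ be the set of integer points $x\in X_0$ that satisfy, for every $j$,

$$\text{(4.1)}\qquad d_j(i,k)\le M_j\ \text{ for all units }(i,k)\text{ with }k<x_i,$$

$$\text{(4.2)}\qquad x_{i_j}\ge1\ \text{ and }\ d_j(i_j,\,x_{i_j}-1)\ge M_j/2,\quad\text{if }M_j>0.$$

Since marginal costs are nondecreasing, (4.1) imposes upper bounds and (4.2) imposes lower bounds on the variables. Compute these bounds by binary search. If $X$ is empty, pass to the next choice.

(2) Apply Algorithm 1 on $X$ to the $m+1$ inequalities $F_j(x)\le R_j$ $(j=1,\dots,m)$ and $-cx\le-K$. If it reports that there is no solution, pass to the next choice.

(3) Of the two points returned, let $z$ be one that violates at most $\lfloor m/2\rfloor$ of the $m$ budgets. Decrease $z_i$ by one for each $i$ in the set $\{i_j\mid F_j(z)>R_j\}$, and return the result.

If no choice returns a point, TEST$(K)$ fails.

**Lemma 4.1.** A point returned by TEST$(K)$ is feasible and has value at least $K-E$. If $K\le C^*$, then TEST$(K)$ does not fail.

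*Proof:* By (4.1) and the monotonicity of the $f_{ji}$, all units that are free in $X$ have $0\le d_j\le M_j$. So their spread in the $j$-th budget is at most $M_j$. Their spread in the last inequality is at most $c_{\max}-c_{\min}$. Theorem 3.4 shows that the point $z$ in (3) exists and satisfies

$$F_j(z)\le R_j+M_j/2\ \ (j=1,\dots,m),\qquad cz\ge K-\varepsilon(c_{\max}-c_{\min}).$$

If $z$ violates budget $j$, then $M_j>0$, so $i_j$ is defined. By (4.2), decreasing $z_{i_j}$ by one lowers $F_j$ by at least $M_j/2$. Decreasing a variable raises no budget. The resulting point is therefore feasible. At most $\lfloor m/2\rfloor$ units are removed, so its value is at least $K-E$.

Now let $K\le C^*$, and let $x^*$ be optimal. Let $D_j$ be the largest value of $d_j(i,k)$ with $k<x_i^*$, or $0$ if there is no such unit. If $D_j=0$, choose $M_j=0$. Otherwise let $M_j$ be the least power of two with $M_j\ge D_j$, and let $i_j$ be an activity at which $D_j$ is attained. Then

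$$d_j(i_j,\,x^*_{i_j}-1)=D_j\ge M_j/2 .$$

Hence $x^*\in X$ for this choice, and $x^*$ satisfies all $m+1$ inequalities in (2). By Theorem 3.4, Algorithm 1 returns a pair. □

**Algorithm 2**

Step 1 [Initialization]: Set $x\leftarrow0$, $\underline K\leftarrow0$ and $\overline K\leftarrow1+\sum_ic_iu_i$.

Step 2 [Termination]: If $\overline K=\underline K+1$, return $x$.

Step 3 [Bisection]: Set $K\leftarrow\lfloor(\underline K+\overline K)/2\rfloor$ and call TEST$(K)$. If it returns a point, store that point as $x$ and set $\underline K\leftarrow K$. Otherwise set $\overline K\leftarrow K$. Go to Step 2.

**Theorem 4.2.** Let $m$ and $\varepsilon\in(0,1/2]$ be fixed. Algorithm 2 computes in polynomial time a feasible solution $x$ with

$$cx\ \ge\ C^*-\lfloor m/2\rfloor\,c_{\max}-\varepsilon\,(c_{\max}-c_{\min}).$$

In particular, for $Q_m$ it computes a feasible solution with $\sum_ix_i\ge N^*-\lfloor m/2\rfloor$.

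*Proof:* [Correctness] By Lemma 4.1, throughout the computation $x$ is feasible, $cx\ge\underline K-E$ and $C^*<\overline K$. At termination $\underline K=\overline K-1\ge C^*$. For $Q_m$ we have $c_{\max}=c_{\min}=1$.

[Computational Complexity] There are $O(L+\log n)$ calls to TEST. Each makes $O((nL)^m)$ calls to Algorithm 1, with the fixed number $m+1$ of inequalities. Theorem 3.4 completes the proof. □

The result carries over to covering problems. Suppose that $\sum_ix_i$ is to be minimized over the integer points of $X_0$ subject to $G_j(x)\ge B_j$ $(j=1,\dots,m)$. Suppose that the $G_j$ are separable, integer-valued, nondecreasing and concave, and that $x=u$ is feasible. The substitution $x=u-x'$ gives an instance of $Q_m$ with $F_j(x')=-G_j(u-x')$. So for fixed $m$ we obtain in polynomial time a feasible solution that uses at most $\lfloor m/2\rfloor$ units more than the minimum.

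## 5. Optimality of the Bounds

The matching lower bounds follow by repeating the familiar reduction for two constraints (cf. Magazine and Chern [15] and [12, Chapter 9]).

**Theorem 5.1.** Let $m\ge2$ be fixed, and assume that P $\ne$ NP. The following statements hold even for linear $f_{ji}$ and $u_i=1$.

(i) No polynomial-time algorithm always finds a feasible solution of $Q_m$ with value greater than $N^*-\lfloor m/2\rfloor$.

(ii) No polynomial-time algorithm finds, for every solvable system (2.1), an integer point of $X_0$ that satisfies more than $\lceil m/2\rceil$ of the inequalities.

*Proof:* Let $h=\lfloor m/2\rfloor$. The following problem is NP-complete [8, Problem SP12]: given positive integers $s_1,\dots,s_{2k}$ with sum $2B$, decide whether some $k$ of them sum to $B$. Let $S=\max_is_i$. Then $kS-B\ge0$. Consider binary variables subject to the two budgets

$$\text{(5.1)}\qquad \sum_{i=1}^{2k}s_ix_i\le B,\qquad \sum_{i=1}^{2k}(S-s_i)\,x_i\le kS-B .$$

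Adding them gives $\sum_ix_i\le k$, with equality only if both are tight. So the value $k$ is attainable if and only if the answer is yes.

(i) Take $h$ copies of (5.1) on disjoint sets of variables, and add the budget $0\le0$ if $m$ is odd. For a yes-instance $N^*=hk$, and for a no-instance $N^*\le hk-h$. An algorithm as in (i) would return a value greater than $hk-h$ exactly for the yes-instances.

(ii) Deciding whether $\sum_is_ix_i=B$ has a binary solution is also NP-complete [8, Problem SP12]. Take $h$ copies of each of the inequalities $\sum_is_ix_i\le B$ and $-\sum_is_ix_i\le-B$, on the same variables. Add $0\le0$ if $m$ is odd. A point with $\sum_is_ix_i\ne B$ satisfies exactly $\lceil m/2\rceil$ of these inequalities. We could thus decide the question by running an algorithm as in (ii) for its time bound and checking its output. □

Theorems 4.2 and 5.1 show that, unless P = NP, the least additive error attainable in polynomial time for $Q_m$ is exactly $\lfloor m/2\rfloor$ for every fixed $m$. The case $m=1$ is the exact solvability established in [11]. We have not determined the best error when $m$ is part of the input. Nor do we know whether $\lfloor m/2\rfloor$ remains attainable under additional submodular constraints, of the kind treated by Fujishige [6].
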